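# On the β-mixing of Metropolis kernels and the complexity of standard SMC samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupling analysis of standard SMC samplers requires kernels that forget a typical deterministic starting point (β-mixing). The sharpest bounds for Metropolis kernels assume instead a warm starting distribution. We prove that the two conditions from which such bounds are usually derived, overlap of the proposals and high acceptance outside a set of small mass, already imply β-mixing in the same number of steps, up to logarithms. The theorem covers every log-concave target, requires neither reversibility nor a spectral gap, and is sharp for Gaussian targets. It follows that MALA alone β-mixes in $\tilde O(\kappa\sqrt d)$ steps, which answers a question of Le Fay, Chopin and Vihola. Metropolised HMC needs $\tilde O(\kappa d^{1/4})$ gradients under a third-derivative bound, and the proximal sampler on an isotropic convex body needs $\tilde O(d^2)$ steps. For these kernels, the two mixing times agree up to logarithms on every individual target.

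## 1. Introduction

### 1.1. Background

Let $\pi_t=g_t\nu/Z_t$, $t=0,\dots,T$, be distributions on $\mathbb R^d$, where $\nu$ is a probability measure that is easy to sample. Put $\pi_{-1}=\nu$, $G_0=g_0$ and $G_t=g_t/g_{t-1}$.

The standard SMC (sequential Monte Carlo) sampler starts from $M$ independent draws $X_0^m\sim\nu$. At iteration $t\ge1$, it draws $M$ particles independently from the previous generation, with probabilities proportional to $G_{t-1}$. It moves each of them by $P-1$ steps of a $\pi_{t-1}$-invariant kernel $K_t$, which gives $X_t^{1:M}$. The normalising constant is estimated by
$$\widehat Z_T=\prod_{t=0}^T\frac1M\sum_{m=1}^MG_t(X_t^m).$$
The main tuning question is how large $P$ must be.

### 1.2. Warm starts versus typical points

Resampling creates copies of a point, and the kernel has to make these copies independent. For a $\pi$-invariant kernel $K$, this is measured by
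$$\beta(n)=\int \mathrm{TV}(K^n(x,\cdot),\pi)\,\pi(dx),\qquad \tau_\beta(\xi)=\min\{n:\beta(n)\le\xi\}.$$
Most of the MCMC literature controls the warm-start mixing time
$$\tau=\min\{n:\mathrm{TV}(\mu K^n,\pi)\le1/4\text{ for all probability measures }\mu\le2\pi\}.$$
We have $\tau\le\tau_\beta(1/8)$, but there is no converse in general. A lazy walk on a bounded-degree expander with $e^d$ vertices has $\tau=O(1)$ and $\tau_\beta(1/8)\asymp d$.

Le Fay, Chopin and Vihola (2026), henceforth LCV, bound the cost of standard SMC through $\tau_\beta$, and that of waste-free SMC through the spectral gap. They leave open how the two bounds compare, and whether MALA (the Metropolis-adjusted Langevin algorithm) β-mixes in about $\sqrt d$ steps. To obtain that rate, they precede every MALA run with an unadjusted underdamped Langevin run. On convex bodies, their bound on $\tau_\beta$ exceeds the warm-start bound by a factor $d$.

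The difficulty is that a few steps from a point give at best an $e^{k}$-warm law, with $k\gtrsim d$. A chain that rejects with probability $q$ keeps mass $q^n$ where it started. Its $\chi^2$-divergence therefore cannot become small in fewer than about $k/\log(1/q)$ steps, which is too slow for a bound sublinear in $d$.

### 1.3. Summary of main results

Theorem 3.1 applies to any invariant kernel that is, at most points, within $1/4$ in total variation of a proposal with overlap at distance $r$. For an $\alpha$-strongly log-concave target it gives
$$\tau_\beta(\xi)\lesssim\frac1{\alpha r^2}\log\frac d{\alpha r^2\xi}.$$
For a general log-concave target, the Poincaré constant $C_\pi$ replaces $1/\alpha$, at the price of one more logarithm. Table 1 lists the consequences.

| Kernel | Cost of β-mixing | Cost of $\widehat Z_T$ in LCV | Cost of $\widehat Z_T$ here |
|---|---|---|---|
| MALA | $\kappa d^{1/2}$ | $\kappa^{7/2}d^{3/2}\varepsilon^{-2}$, with an unadjusted phase | $\kappa d^{3/2}\varepsilon^{-2}$ |
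| Metropolised HMC | $\kappa d^{1/4}$ | exponent $5/4$ anticipated, with an unadjusted phase | $\kappa d^{5/4}\varepsilon^{-2}$ |
| Proximal sampler on a convex body | $d^2C_\pi$ (LCV: $d^3C_\pi$) | $d^5\bar C\varepsilon^{-2}$ | $d^4\bar C\varepsilon^{-2}$ |

*Table 1. Costs up to logarithms, in gradients (first two rows) or Markov steps. Here $\kappa$ is the condition number, $\varepsilon$ the relative error and $\bar C$ the largest Poincaré constant along the path. In the first row, part of the gain in $\kappa$ comes from the schedule (Section 5.1).*

Proposition 3.3 shows that each entry of the second column is also a lower bound, up to logarithms, on the cost of warm-start mixing for the same kernel and target.

### 1.4. Related work

The coupling of standard SMC with independent samples is due to Marion, Mathews and Schmidler (2023). LCV formulate its requirement in terms of $\tau_\beta$.

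Warm-start bounds based on overlap and isoperimetry go back to Lovász and Simonovits (1993). For MALA, the rate $\sqrt d$ was proved by Chewi et al. (2021), Wu, Schmidler and Chen (2022) and Chen and Gatmiry (2023a). For Metropolised HMC (Hamiltonian Monte Carlo), the rate $d^{1/4}$ is due to Chen and Gatmiry (2023b).

Profile methods remove the warm start, but give bounds at least linear in $d$ for MALA and random-walk Metropolis (Chen et al., 2020; Andrieu et al., 2024). From the worst start, MALA does need $\tilde\Omega(\kappa d)$ steps (Lee, Shen and Tian, 2021). This motivated the unadjusted warm-up phases of Altschuler and Chewi (2024) and Zhang, Altschuler and Chewi (2026).

The closest results for deterministic starts use couplings. Bou-Rabee and Oberdörster (2024) treat Metropolis chains whose rejections are rare on the time scale at which the unadjusted chain mixes. Our theorem allows a constant fraction of rejections and assumes no contraction. Oberdörster (2026) studies high-probability uniform mixing for accelerated HMC under strong convexity, and we do not claim the best dependence on $\kappa$ in that setting.

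Decay of mutual information is proved for unadjusted chains and the ideal proximal sampler by Liang, Mitra and Wibisono (2025) and Bou-Rabee, Mitra and Wibisono (2026). On isotropic convex bodies, the log-Sobolev bound of Lee and Vempala (2018) leads to at best $d^{5/2}$ steps.

Our proof uses the evolving sets of Morris and Peres (2005), in the size-biased form of Diaconis and Fill (1990), and the modified conductance described by Montenegro and Tetali (2006). Lemma 4.1(ii) is in the spirit of the blowing-up method of Ahlswede, Gács and Körner (1976) and of Wang's (1997) use of Harnack inequalities. The new step is to combine these so that an evolving set grows by an exponentially large factor in one transition, even though the kernel is controlled only in total variation and only at most points.

### 1.5. Organization of the paper

Section 2 gives the assumptions and Section 3 the results. Section 4 reduces the main theorem to three lemmas. Section 5 derives SMC complexities, and Section 6 concludes. The remaining proofs are in Appendix A.

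### 1.6. Notation and definitions

The letters $c,C$ denote positive universal constants, which may change from line to line. The symbols $\lesssim,\asymp$ hide such constants, and $\tilde O$ also hides logarithms of the parameters. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\Phi$ for the standard normal distribution function. For a set $S$, $\pi_S=\pi(\cdot\mid S)$. The Poincaré constant $C_\pi$ is the least constant such that $\mathrm{Var}_\pi f\le C_\pi\,\pi(|\nabla f|^2)$ for all smooth $f$. Targets have Lebesgue densities.

## 2. Known results and assumptions

The following is a form of the coupling result of Marion, Mathews and Schmidler (2023) and LCV. A short proof is in Appendix A.6.

**Proposition 2.1.** *Suppose that $\chi^2(\pi_t\mid\pi_{t-1})\le1$ for all $t$, and that $P-1\ge\tau_\beta(\xi)$ for every $K_t$. Then the joint law of all the particles is within $T(e^{-M/16}+2M\xi)$ of $\bigotimes_{t=0}^T\pi_{t-1}^{\otimes M}$ in total variation.*

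*In particular, if $\varepsilon\le1$, $M=\lceil64(T+1)/\varepsilon^2\rceil$ and $\xi=1/(16MT)$, then $|\widehat Z_T/Z_T-1|<\varepsilon$ with probability at least $3/4$.*

The cost is thus $O(T^2\varepsilon^{-2}\tau_\beta(\xi))$ Markov steps. We now fix one target $\pi$ and one $\pi$-invariant kernel $K$.

**Assumption 2.2.** There is a probability measure $\tilde\pi$ with $\mathrm{TV}(\pi,\tilde\pi)\le\delta$ that is the image of a standard Gaussian measure, of any finite dimension, under a $\sigma$-Lipschitz map.

If $\pi$ is $\alpha$-strongly log-concave, this holds with $\tilde\pi=\pi$ and $\sigma^2=1/\alpha$ (Caffarelli, 2000). The next auxiliary lemma serves only to remove strong convexity. It is related to Theorem 1.4 of Mikulincer and Shenfeld (2024), where the map is Lipschitz in expectation, and is proved in Appendix A.5.

**Lemma 2.3.** *For $\delta\le1/2$, every log-concave $\pi$ satisfies Assumption 2.2 with $\sigma^2=24\,C_\pi\log(d/\delta)$.*

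**Assumption 2.4.** There are a Markov kernel $Q$ on $\mathbb R^d$ and $0<r\le\sigma$ such that
$$\mathrm{KL}(Q(x,\cdot)\mid Q(y,\cdot))\le\frac{|x-y|^2}{r^2}\quad\text{for all }x,y,\qquad \pi\Big\{x:\mathrm{TV}(K(x,\cdot),Q(x,\cdot))>\tfrac14\Big\}\le\delta.$$

For a Metropolis kernel, $Q$ is the proposal, and the total variation distance is at most the rejection probability. The kernel $Q$ need not leave $\pi$ invariant.

We use two classical facts. Let $A^\rho$ be the open $\rho$-neighbourhood of $A$. Gaussian isoperimetry (Borell, 1975) gives
$$\tilde\pi(A^{t\sigma})\ge\Phi\big(\Phi^{-1}(\tilde\pi(A))+t\big).\tag{1}$$
Data processing gives, for any event $E$,
$$\mathrm{KL}(\mu\mid\mu')\ge\mu(E)\log\frac1{\mu'(E)}-\log2.\tag{2}$$
In particular, $\mu(E)\ge1/2$ implies $\mu'(E)\ge\frac14e^{-2\mathrm{KL}(\mu\mid\mu')}$.

## 3. Main results

### 3.1. General kernels

**Theorem 3.1.** *There are universal constants $C_0,C$ with the following property. Assume 2.2 and 2.4, and let $\theta=r^2/\sigma^2$ and $0<\xi\le1/2$. If $\delta\le(\theta\xi/(2d))^{C_0}$, then*
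$$\tau_\beta(\xi)\le\frac C\theta\log\frac{2d}{\theta\xi}.$$

The exceptional set need only be polynomially small, although the chain starts from a point mass.

The bound is sharp. Take $\pi=\mathcal N(0,I_d)$ and $K(x,\cdot)=Q(x,\cdot)=\mathcal N(\sqrt{1-\theta}\,x,\theta I_d)$, with $1/d\le\theta\le1/2$. Then $\beta(n)\asymp\min\{1,\sqrt d(1-\theta)^{n/2}\}$, so $\tau_\beta(\xi)\asymp\theta^{-1}\log(d/\xi)$ for small $\xi$.

### 3.2. MALA, HMC and the proximal sampler

For $\pi\propto e^{-V}$, let $H(x,v)=V(x)+|v|^2/2$. A leapfrog step of size $s$ maps $(x,v)$ to $(x',v')$, where
$$w=v-\tfrac s2\nabla V(x),\qquad x'=x+sw,\qquad v'=w-\tfrac s2\nabla V(x').$$
Metropolised HMC draws $v\sim\mathcal N(0,I_d)$ and takes $N$ leapfrog steps. It accepts the final position with probability $\min(1,e^{-\Delta H})$, where $\Delta H$ is the total change in $H$. MALA is the case $N=1$.

For the uniform law on a convex body $\mathcal K$, the capped proximal sampler draws $y\sim\mathcal N(x,hI_d)$, and then up to $N'$ points from $\mathcal N(y,hI_d)$. It returns the first of these that lies in $\mathcal K$, or $x$ if there is none.

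**Theorem 3.2.** *There are universal constants $c_*,C_*$ such that the following hold for $0<\xi\le1/2$ and $p=C_*\log(2\kappa d/\xi)$.*

*(i) Let $V$ be $C^2$ with $0\preccurlyeq\nabla^2V\preccurlyeq LI_d$, and let $\kappa=LC_\pi$. MALA with $s^2=c_*/(Lp^{3/2}\sqrt d)$ satisfies*
$$\tau_\beta(\xi)\lesssim\kappa\sqrt d\,p^{7/2}.$$

*(ii) Suppose also that $V$ is $C^3$ and $\|\nabla^2V(x)-\nabla^2V(y)\|_F\le L^{3/2}|x-y|$. Metropolised HMC with the same $s$ and $N=\lfloor1/(4s\sqrt L)\rfloor\asymp d^{1/4}p^{3/4}$ satisfies*
$$\tau_\beta(\xi)\lesssim\kappa p^2.$$

*(iii) Let $\pi$ be uniform on a convex body containing a unit ball, and let $\kappa=3d^2C_\pi$. The capped proximal sampler with $N'=\lceil e^p\rceil$ and $h=1/(d^2\log N')$ satisfies*
$$\tau_\beta(\xi)\lesssim d^2C_\pi\,p^3.$$

Any upper bound on $C_\pi$ may be used in its place, for instance $1/\alpha$ under strong convexity. In (iii), a step at stationarity uses at most nine membership queries on average (LCV, Appendix A).

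### 3.3. Lower bound

**Proposition 3.3.** *For every target and kernel in Theorem 3.2, the warm-start mixing time satisfies $\tau\gtrsim C_\pi/r^2$, where $r^2$ is $s^2$, $1/L$ and $h$ respectively. Consequently, for $\xi\le1/8$,*
$$\tau\le\tau_\beta(\xi)\lesssim p^2\,\tau.$$

A spectral gap $\gamma$ implies $\tau\lesssim1/\gamma$. For these kernels, therefore, $\tau_\beta=\tilde O(1/\gamma)$, and standard SMC costs $\tilde O(T^2\gamma^{-1}\varepsilon^{-2})$. This makes the two bounds of LCV comparable, since their waste-free bound is $O(T^3\gamma^{-1}\varepsilon^{-2})$.

## 4. Proof scheme

### 4.1. Overview

We represent the law of the chain as an average of measures $\pi_S$ over a random set $S$, and follow $k=\log(1/\pi(S))$.

When $\theta k$ is bounded, overlap gives a diffusive gain at each step. When $\theta k$ is large, we show that one step reduces $k$ by a multiple of $\theta k$ with constant probability. Rejections then cost only a constant factor, because we track $k$ rather than $e^k$.

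The set $S$ may be far smaller than the exceptional set, and could lie inside it. This is unlikely when the starting point is drawn from $\pi$, since the average of $\pi_S$ is then dominated by $\pi$.

Throughout this section, $0<\delta\le(c_0\theta)^4$ for a small universal $c_0\le1/16$, and $\zeta=\delta^{1/4}$. The three lemmas are proved in Appendix A.1–A.3.

### 4.2. Exceptional sets

Let $B_0$ consist of the points where $\mathrm{TV}(K(x,\cdot),Q(x,\cdot))>1/4$, or where the densities of $\pi$ and $\tilde\pi$ with respect to $\pi+\tilde\pi$ differ by a factor larger than 2. Then $\pi(B_0)\le4\delta$ and $\tilde\pi(B_0)\le5\delta$. Outside $B_0$, we have $\pi/2\le\tilde\pi\le2\pi$.

The measure $\Lambda=\tilde\pi Q+\delta^{-1}(1_{B_0}\tilde\pi)Q$ has mass at most 6. Let $B_1$ be the positive set in a Hahn decomposition of $\Lambda-\delta^{-1/2}\pi$. Then $\pi(B_1)\le6\sqrt\delta$, and every $D\subset B_1^c$ satisfies
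$$\tilde\pi Q(D)\le\delta^{-1/2}\pi(D),\qquad\int_{B_0}Q(x,D)\,\tilde\pi(dx)\le\delta^{1/2}\pi(D).\tag{3}$$

Call a set $S$ *regular* if
$$0<\pi(S)\le1-\sqrt\zeta\qquad\text{and}\qquad\pi_S(B_0)+\pi_SK(B_1)\le\zeta.$$

### 4.3. Expansion of regular sets

**Lemma 4.1.** *There is a universal $c_1\in(0,1/2]$ such that the following hold for every regular $S$, with $a=\pi(S)=e^{-k}$.*

*(i) If $\pi(D)=a$, then $\pi_SK(D^c)\ge c_1\phi$, where $\phi=(1-a)\min\{1,\sqrt{\theta(1+k)}\}$.*

*(ii) If $\theta k\ge64\log(1/\delta)$ and $\pi(D)\le ae^{\theta k/64}$, then $\pi_SK(D^c)\ge1/8$.*

Part (ii) is what allows bounds sublinear in $d$. It says that the chain escapes from every set that is larger than $S$ by a given exponential factor.

### 4.4. Evolving sets

Let $K^*$ be a time reversal of $K$, so that $\pi(dx)K(x,dy)=\pi(dy)K^*(y,dx)$. For a set $S$ of mass $a>0$, put
$$S_u=\{y:K^*(y,S)>u\},\qquad a_u=\pi(S_u),\qquad0\le u\le1.$$
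Then $\int_0^1a_u\,du=a$. Draw $U$ with density $a_u/a$ and set $S'=S_U$. The layer-cake formula gives
$$\mathbb E[\pi_{S'}]=\pi_SK.\tag{4}$$
Define the potential
$$\Psi(S)=\min\Big\{\sqrt{e^{\theta k}-1},\ \delta^{-32}(1+k)\Big\},\qquad k=\log\frac1{\pi(S)}.$$

**Lemma 4.2.** *There is a universal $c_2\in(0,1/8]$ such that $\mathbb E\Psi(S')\le(1-c_2\theta)\Psi(S)$ for every regular $S$.*

Iterate the construction to obtain $S^{(0)}=S,S^{(1)},\dots$, and let $\rho$ be the first index at which the set is not regular. By (4),
$$\pi_SK^n=\mathbb E\big[\pi_{S^{(n\wedge\rho)}}K^{n-n\wedge\rho}\big],\qquad\text{so}\qquad\mathrm{TV}(\pi_SK^n,\pi)\le\mathbb E\big[1-\pi(S^{(n\wedge\rho)})\big].$$

On $\{\rho>n\}$, we use $1-\pi(\cdot)\le\theta^{-1/2}\Psi(\cdot)$ and Lemma 4.2. On $\{\rho\le n\}$, either $1-\pi(S^{(\rho)})<\sqrt\zeta$ or the second regularity condition fails. Markov's inequality and (4) bound the probability of the latter. Hence, for every $S$ of mass $e^{-k}$,
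$$\mathrm{TV}(\pi_SK^n,\pi)\le\frac{1+k}{\sqrt\theta\,\delta^{32}}e^{-c_2\theta n}+\sqrt\zeta+\frac1\zeta\sum_{j=0}^n\big[\pi_SK^j(B_0)+\pi_SK^{j+1}(B_1)\big].\tag{5}$$

### 4.5. Finishing the proof

It remains to pass from a point to a set.

**Lemma 4.3.** *Let $\Omega=e^{5d/(\theta\delta)}$. For $n\ge1$, there is a decomposition $K^n(x,dy)=q_n(x,y)\pi(dy)+R^n(x,dy)$ with $0\le q_n\le n\Omega$, $R^n\ge0$ and*
$$\int R^n(x,\mathbb R^d)\,\pi(dx)\le(7/8)^n+400\sqrt\delta.$$

*Proof of Theorem 3.1.* The assumptions remain true when $\delta$ increases, so take $\delta=(\theta\xi/(2d))^{C_0}$. For $C_0$ large, $\delta\le(c_0\theta)^4$.

Let $S_{x,u}=\{y:q_n(x,y)>u\}$. Then
$$q_n(x,\cdot)\,\pi=\int_0^{n\Omega}\pi(S_{x,u})\,\pi_{S_{x,u}}\,du.$$
Give the pair $(x,u)$ the weight $\pi(S_{x,u})\,du\,\pi(dx)$. The total weight is at most one. The weighted mixture of the measures $\pi_{S_{x,u}}$ is dominated by $\pi K^n=\pi$. The last term of (5) therefore integrates to at most $10(n+1)\sqrt\delta/\zeta$.

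Sets of mass below $\Omega^{-2}$ have total weight at most $n/\Omega\le n\delta$. All other sets have $1+k\le11d/(\theta\delta)$. Integrating (5) and using Lemma 4.3 gives
$$\beta(2n)\le(7/8)^n+\frac{11d}{\theta^{3/2}\delta^{33}}e^{-c_2\theta n}+Cn\delta^{1/8}\le12\,\delta^{-35}e^{-c_2\theta n}+Cn\delta^{1/8}.$$
Take $n=\lceil36\log(1/\delta)/(c_2\theta)\rceil$. Then $\beta(2n)\le C'\theta^{-1}\delta^{1/16}$, where $C'$ does not depend on $C_0$. This is at most $\xi$ once $C_0$ is large enough. ∎

## 5. Application to tempering and other scenarios

### 5.1. Log-concave and smooth distributions

Suppose that $\alpha I_d\preccurlyeq\nabla^2V\preccurlyeq LI_d$ and that $V$ is minimised at $0$. Let $\kappa=L/\alpha$. We use the usual Gaussian annealing path (see, e.g., Ge, Lee and Lu, 2020). Take $\lambda_0=Ld$, $\nu=\mathcal N(0,\lambda_0^{-1}I_d)$, and
$$\pi_t\propto e^{-V(x)-\lambda_t|x|^2/2},\qquad\lambda_t=\max\Big\{0,\ \lambda_{t-1}-\frac{\alpha+\lambda_{t-1}}{4\sqrt d}\Big\}.$$
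The path reaches $\lambda_T=0$ with $T=O(\sqrt d\log(2\kappa d))$.

**Corollary 5.1.** *Along this path, standard SMC estimates $\int e^{-V}$ to relative error $\varepsilon\le1$ with probability at least $3/4$, using*

- *$\tilde O(\kappa d^{3/2}\varepsilon^{-2})$ evaluations of $(V,\nabla V)$ with MALA kernels;*
- *$\tilde O(\kappa d^{5/4}\varepsilon^{-2})$ evaluations with Metropolised HMC kernels, under the extra condition of Theorem 3.2(ii).*

*Proof.* Normalise $V(0)=0$. Then $e^{-V}\le1$ and $\nu(e^{-V})\ge e^{-1/2}$ by Jensen's inequality. Hence $1+\chi^2(\pi_0\mid\nu)\le e^{1/2}$.

Let $A(\lambda)=\log\int e^{-V-\lambda|x|^2/2}$. The Poincaré inequality and the bound $\mathbb E|X|^2\le d/(\alpha+\lambda)$ give $A''(\lambda)\le d/(\alpha+\lambda)^2$. For a decrement $\Delta\le(\alpha+\lambda)/(4\sqrt d)$,
$$\log(1+\chi^2)=A(\lambda-2\Delta)-2A(\lambda-\Delta)+A(\lambda)\le1/4.$$
Each $\pi_t$ has condition number at most $\kappa$, and its potential has the same third derivatives as $V$. Apply Proposition 2.1 and Theorem 3.2. ∎

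With the schedule of LCV, for which $T=\tilde O(\kappa\sqrt d)$, MALA alone gives $\tilde O(\kappa^3d^{3/2}\varepsilon^{-2})$.

### 5.2. Convex bodies

Consider decreasing convex bodies that contain a unit ball and lie in a ball of radius $D$. Assume that successive volume ratios lie in $[1/2,c]$ for some $c<1$, so that $T=O(d\log D)$. Proposition 2.1 and Theorem 3.2(iii) give $\tilde O(d^4\bar C\varepsilon^{-2}\log^2D)$ Markov steps. This saves a factor $d\log D$ over LCV, although specialised volume algorithms remain faster (Cousins and Vempala, 2018).

### 5.3. Independent samples from one chain

Suppose $X_0\sim\mu\le\omega\pi$. Replacing one transition at a time shows that $(X_n,X_{2n},\dots,X_{mn})$ is within $\omega m\beta(n)$ of $\pi^{\otimes m}$ in total variation. One warm start therefore yields samples that are jointly close to independent, at the per-sample costs of Table 1. A warm-start bound alone does not control this joint law.

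## 6. Conclusion

### 6.1. Practical recommendations

For log-concave targets and the kernels above, $P$ can be set to the warm-start mixing time multiplied by logarithmic factors. No unadjusted phase is needed after resampling. Assumption 2.4 concerns the fraction of points at which rejection is likely, so it suggests monitoring the fraction of stuck particles as well as the average acceptance rate.

### 6.2. Future work

Theorem 3.1 does not certify a prescribed starting point, such as the mode. We also do not know whether overlap in total variation can replace overlap in Kullback–Leibler divergence without a polynomial loss in $d$.

## Appendix A. Postponed proofs and technical results

### A.1. Expansion of regular sets (Lemma 4.1)

In both parts, put $D'=D\setminus B_1$, $f=K(\cdot,D')$ and $g=Q(\cdot,D')$. Outside $B_0$, we have $|f-g|\le1/4$.

**Part (i).** Let $\eta=\pi_SK(D^c)+\zeta$. Regularity gives $\int_S(1-f)\,d\pi\le a\eta$. Invariance gives $\pi(f)=\pi(D')\le a$. Therefore
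$$\int|f-1_S|\,d\pi\le2a\eta.$$

Let $A=\{g\ge0.6\}$ and $W=\{0.4<g<0.6\}$. At every point of $W\cup(A\triangle S)$ outside $B_0$, we have $|f-1_S|\ge0.15$. Hence
$$\pi\big((W\cup(A\triangle S))\setminus B_0\big)\le14a\eta.\tag{6}$$
The second inequality in (3) gives $\tilde\pi(W\cap B_0)\le2.5\sqrt\delta\,a$. Thus $\tilde\pi(W)\le31a\eta$.

Suppose that $\eta\le(1-a)/40$. Then (6) gives
$$\tilde\pi(A)\ge\tfrac a2(1-15\eta)\ge\tfrac a4,\qquad\tilde\pi(A^c)\ge\tfrac12(1-a-18\eta)\ge\tfrac{1-a}4.\tag{7}$$
By Pinsker's inequality, $g$ is $1/r$-Lipschitz. Hence $A^{r/5}\setminus A\subset W$.

Let $t=\sqrt\theta/5$ and $I(b)=\Phi(\Phi^{-1}(b)+t)-b$. The function $I$ is concave on $[0,1]$ and vanishes at both ends. By (1) and (7),
$$31a\eta\ge I(\tilde\pi(A))\ge I(a)/4\ge c\,t\,a(1-a)\sqrt{1+k}.$$
For $a\le1/2$, the last step uses $\Phi'(\Phi^{-1}(a))\asymp a\sqrt{1+k}$. For $a>1/2$, it uses $\Phi'\ge(1-\Phi)/2$ on $[0,\infty)$.

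Whether or not $\eta\le(1-a)/40$, we conclude that $\eta\ge2c_1\phi$ for a universal $c_1$. Finally, $\phi\ge\sqrt{\zeta\theta}$ and $\zeta\le c_0\theta$. Choosing $c_0\le c_1^2$ gives $\zeta\le c_1\phi$, which proves (i).

**Part (ii).** Suppose that $\pi_SK(D)>7/8$, and let $A=\{g\ge1/2\}$. Since $f\le3/4$ outside $A\cup B_0$,
$$7/8<\zeta+3/4+\pi_S(A)/4.$$
As $\zeta\le1/16$, this gives $\pi_S(A)>1/4$, and hence $\tilde\pi(A)\ge a/16$.

Let $t=\theta\sqrt k/8$. The bound $\Phi(-x)\ge e^{-x^2}/4$ for $x\ge0$ shows that $\Phi^{-1}(a/16)\le-\sqrt k$. Also $(\log\Phi)'(y)\ge|y|$ for $y<0$. Therefore (1) gives
$$\tilde\pi(A^{t\sigma})\ge\frac a{16}e^{t\sqrt k/2}=\frac a{16}e^{\theta k/16}.$$
By (2) and Assumption 2.4, on $A^{t\sigma}$ we have
$$g\ge\tfrac14e^{-2t^2/\theta}=\tfrac14e^{-\theta k/32}.$$
Combining these bounds with (3),
$$\frac a{64}e^{\theta k/32}\le\tilde\pi Q(D')\le\delta^{-1/2}ae^{\theta k/64}.$$
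Thus $e^{\theta k/64}\le64\delta^{-1/2}<1/\delta$, which contradicts the hypothesis on $k$. ∎

### A.2. Drift of the potential (Lemma 4.2)

It suffices to prove the contraction for the term that attains the minimum in $\Psi(S)$.

**First term.** Let $\psi(k)=\sqrt{e^{\theta k}-1}$ and $F(a)=a\,\psi(\log(1/a))$, with $F(0)=0$. We must show that
$$\int_0^1F(a_u)\,du\le(1-c\theta)F(a).$$

Put $m(k)=\frac k{1+k}\min(1,\theta k)$. Differentiating, and using $(e^x-1)^{-1}\ge1/x-1/2$, gives
$$-aF''(a)=\frac{\theta\psi(k)}{2(1-e^{-\theta k})}\Big(1-\frac\theta2+\frac\theta{2(e^{\theta k}-1)}\Big)\ge\frac{\theta\psi(k)}{8m(k)}.\tag{8}$$
In particular, $F$ is concave.

Since $\pi$ has no atoms, there are $u_0\in[0,1]$ and a set $D$ of mass $a$ such that
$$\{K^*(\cdot,S)>u_0\}\subset D\subset\{K^*(\cdot,S)\ge u_0\}.$$
Then $\int_{u_0}^1a_u\,du=a\,\pi_SK(D)-au_0$. By Lemma 4.1(i),
$$\int_0^1(a-a_u)_+\,du\ge a\,\pi_SK(D^c)\ge c_1a\phi.$$

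The function $\Gamma(x)=F(a)-xF'(a)-F(a-x)$ is convex and non-decreasing on $[0,a]$, with $\Gamma(0)=0$. Using $\int a_u\,du=a$, concavity of $F$ and Jensen's inequality,
$$F(a)-\int_0^1F(a_u)\,du\ge\int_0^1\Gamma((a-a_u)_+)\,du\ge\Gamma(c_1a\phi).$$

We have $c_1a\phi\le a(1-a)/2$, so every $b\in[a-c_1a\phi,a]$ satisfies $k\le\log(1/b)\le2k$. Since $m(2k)\le4m(k)$, (8) gives $-F''(b)\ge\theta\psi(k)/(32a\,m(k))$ on this interval. Moreover $1-a\ge k/(1+k)$, which implies $\phi^2\ge m(k)/2$. Taylor's formula now gives
$$\Gamma(c_1a\phi)\ge\frac{c_1^2}{128}\,\theta F(a).$$

**Second term.** If this term attains the minimum, then $\theta k\ge64\log(1/\delta)$. Put $u_0=e^{-\theta k/64}$ and $D=S_{u_0}$. Markov's inequality gives $\pi(D)\le a/u_0$. By Lemma 4.1(ii),
$$\Pr(U>u_0)\le\pi_SK(D)\le7/8.$$

Let $k'=\log(1/\pi(S'))$. The expected decrease of $k$ equals the divergence of the law of $U$ from the uniform law. By (2),
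$$k-\mathbb Ek'=\int_0^1\frac{a_u}a\log\frac{a_u}a\,du\ge\frac{\theta k}{512}-\log2\ge\frac{\theta(1+k)}{2048},$$
where the last step uses $\delta\le2^{-16}$. ∎

### A.3. From points to sets (Lemma 4.3)

By convexity of the divergence,
$$\mathrm{KL}(Q(x,\cdot)\mid\tilde\pi Q)\le r^{-2}\int|x-y|^2\,\tilde\pi(dy).$$
The right side has $\tilde\pi$-mean at most $2d/\theta$, by the Gaussian Poincaré inequality. Call $x$ good if this quantity is at most $2d/(\theta\delta)$, $x\notin B_0$, and $K(x,B_1)\le1/8$. The other points have $\pi$-mass at most $2\delta+4\delta+48\sqrt\delta\le50\sqrt\delta$.

Let $x$ be good and suppose $K(x,D)\ge7/8$. Then $Q(x,D\setminus B_1)\ge1/2$. By (2) and (3),
$$\pi(D)\ge\tfrac14\sqrt\delta\,e^{-4d/(\theta\delta)}>1/\Omega.$$
The positive set of $K(x,\cdot)-\Omega\pi$ has $\pi$-mass at most $1/\Omega$. Hence $R(x,\cdot)=(K(x,\cdot)-\Omega\pi)_+$ has mass at most $7/8$ at good points.

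Since $\pi R^j\le\pi$, the masses $b_j$ of $\pi R^j$ satisfy $b_{j+1}\le\frac78b_j+50\sqrt\delta$. This gives the stated bound on $R^n$. Finally, $0\le K-R\le\Omega\pi$ and $\pi K=\pi$, so
$$0\le K^n-R^n=\sum_{j<n}R^j(K-R)K^{n-1-j}\le n\Omega\,\pi.\qquad∎$$

### A.4. The three kernels (Theorem 3.2 and Proposition 3.3)

In cases (i) and (ii), rescale so that $L=1$. Estimates of the following type underlie the warm-start results cited in Section 1.4. We prove them in the form needed here.

**Acceptance.** For a standard Gaussian $w$, Pisier's (1986) inequality gives
$$\|F-\mathbb EF\|_{L^p}\le2\sqrt p\,\big\|\,\|\nabla F\|_F\big\|_{L^p},\qquad\mathbb Ee^{-2(F-\mathbb EF)}\le\mathbb Ee^{5|\nabla F|^2}.\tag{9}$$
Here $p\ge2$, and $F$ is a $C^1$ function of $w$, vector-valued in the first inequality and scalar in the second.

Consider one leapfrog step from $(x,v)\sim\pi\otimes\mathcal N(0,I_d)$. Let $z=x+sw/2$ be its midpoint. The map $(x,v)\mapsto(z,w)$ preserves volume.

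Smoothness and a translation of the integral give $\pi(e^{\langle b,\nabla V\rangle})\le e^{|b|^2/2}$ for all $b$. Averaging over a Gaussian $b$ gives $\pi(e^{|\nabla V|^2/4})\le2^{d/2}$, and the same bound holds for $v$. Consequently $|\nabla V(z)|\le6\sqrt{dp}$, except with probability $2e^{-p}$. Fix such a $z$.

The two ends of the step are $x_\pm=z\pm sw/2$ and $v_\pm=w\mp\frac s2\nabla V(x_\pm)$. They satisfy
$$|v_\pm-w|\lesssim s(|w|+\sqrt{dp}).$$
Write $H(x_-,v_-)=|w|^2/2+E(w)$. The energy error of the step is then $\Delta(w)=E(-w)-E(w)$, and
$$\nabla E=-\tfrac{s^2}4\nabla^2V(x_-)v_-,\qquad\nabla\Delta=\tfrac{s^2}4\big[\nabla^2V(x_-)v_--\nabla^2V(x_+)v_+\big].\tag{10}$$

In the next three paragraphs, expectations refer to a standard Gaussian $w$. The true conditional density of $w$ given $z$, relative to this Gaussian, is $e^{-E}/\mathbb Ee^{-E}\le e^{-(E-\mathbb EE)}$. By (9), (10) and $s^4dp\le c_*^2$, its second moment is at most 4 when $c_*$ is small. An event of Gaussian probability $e^{-p}$ thus has conditional probability at most $2e^{-p/2}$.

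The function $\Delta$ is odd, so $\mathbb E\Delta=0$. In case (i), (9) and (10) give $\|\Delta\|_{L^p}\lesssim ps^2\sqrt d$.

In case (ii), let $F(w)=[\nabla^2V(x_+)-\nabla^2V(x_-)]w$. The third-derivative bound gives $\|\nabla F\|_F\le2s|w|$. Gaussian integration by parts gives
$$|\mathbb EF|\le s\sup|\nabla\operatorname{tr}\nabla^2V|\le s\sqrt d.$$
By (9), $\|F\|_{L^p}\le5ps\sqrt d$. Substituting into (10) and using (9) again gives $\|\Delta\|_{L^p}\lesssim p^{3/2}s^3\sqrt d$.

In both cases, $\|\Delta\|_{L^p}\le1/(10eN)$ for $c_*$ small. Under the true law, therefore,
$$\Pr\big(|\Delta|>1/(10N)\big)\le4e^{-p/2}.$$
Before the first step that violates this threshold, $H$ has changed by at most $1/10$. Since leapfrog preserves volume, the probability that some step violates it is at most $4e^{1/10}Ne^{-p/2}\le5Ne^{-p/2}$.

If no step does, the acceptance probability is at least $0.9$. Hence the points whose rejection probability exceeds $1/4$ have $\pi$-mass at most $34Ne^{-p/2}$.

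**Overlap.** For MALA, the map $x\mapsto x-\frac{s^2}2\nabla V(x)$ is 1-Lipschitz, so we may take $r=s$.

For HMC, we use a one-shot coupling, as in Bou-Rabee and Eberle (2023). We have $Ns\in[1/8,1/4]$. With $u=Nsv$, the leapfrog positions satisfy
$$x_n=x+\tfrac nNu-\sum_{j<n}a_{nj}\nabla V(x_j),\qquad a_{nj}\ge0,\quad\sum_ja_{nj}=\tfrac{(ns)^2}2\le\tfrac1{32}.\tag{11}$$
Let $J=\partial_ux_N$. Differentiating (11) and using induction gives $\|\partial_xx_n\|\le2$, $\|\partial_ux_n\|\le2$, and
$$\|J-I\|\le\tfrac1{16},\qquad\|J(x,u)-J(y,u')\|_F\le\tfrac17(|x-y|+|u-u'|).$$

There is thus a diffeomorphism $\Theta$ with $x_N(y,\Theta(u))=x_N(x,u)$. It satisfies
$$|\Theta(u)-u|\le3|x-y|,\qquad\|\nabla\Theta-I\|\le\tfrac12,\qquad\|\nabla\Theta-I\|_F\le|x-y|.$$
A change of variables and Gaussian integration by parts give
$$\mathrm{KL}(Q(x,\cdot)\mid Q(y,\cdot))=\mathbb E\Big[\frac{|\Theta(u)-u|^2}{2(Ns)^2}+\operatorname{tr}(\nabla\Theta-I)-\log\det\nabla\Theta\Big]\le289|x-y|^2.$$
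Here we used $\operatorname{tr}B-\log\det(I+B)\le\|B\|_F^2$ for $\|B\|\le1/2$. We may take $r=1/17$.

**The proximal sampler.** Let $Q$ be the kernel with $N'=\infty$. By data processing, we may take $r=\sqrt h$.

LCV (Appendix A), following Kook, Vempala and Zhang (2024), prove the following. If $\mathcal K$ contains a unit ball, $N'\ge8$ and $h\le1/(d^2\log N')$, then a step from $x\sim\pi$ exhausts its budget with probability at most $4/N'$. The exceptional set in Assumption 2.4 therefore has mass at most $16/N'$.

**Proof of Theorem 3.2.** In all cases $\kappa\ge1$. In (i) and (ii), this is the Cramér–Rao inequality. In (iii), it holds because $\mathcal K$ lies in a ball of radius $\sqrt{d(d+2)\|\mathrm{Cov}\,\pi\|}$ (Kannan, Lovász and Simonovits, 1995).

Take $\delta=e^{-p/4}$ and $\sigma^2=12C_\pi p$. For $C_*$ large, Lemma 2.3 and the estimates above give Assumptions 2.2 and 2.4. In the three cases, $\theta^{-1}$ is of order $\kappa\sqrt d\,p^{5/2}$, $\kappa p$ and $\kappa p^2$. Increasing $C_*$ ensures $\delta\le(\theta\xi/(2d))^{C_0}$. Theorem 3.1 then gives
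$$\tau_\beta(\xi)\lesssim p/\theta\lesssim p^2C_\pi/r^2.\qquad∎$$

**Proof of Proposition 3.3.** Let $e$ be a unit eigenvector of $\mathrm{Cov}\,\pi$ for its largest eigenvalue $\lambda$, and let $f=\langle e,\cdot\rangle$. We first check that, at stationarity,
$$\mathbb E(f(X_1)-f(X_0))^2\lesssim r^2.$$

- For MALA, this follows from $\pi(\langle e,\nabla V\rangle^2)\le1$.
- For the ideal proximal sampler, $y-X_0$ and $y-X_1$ both have law $\mathcal N(0,hI_d)$. Capping only suppresses moves.
- For HMC, use (11). On the event that no step violates the energy threshold, each $x_j$ has law dominated by $e^{1/10}\pi$, so this event contributes $O(1)$. Its complement has probability at most $d^{-2}$. It also contributes $O(1)$, by Cauchy–Schwarz and $|x_N-x|\le|v|+|\nabla V(x)|$.

The three kernels are reversible, and $1-b^n\le n(1-b)$ on $[-1,1]$. The spectral theorem gives $\mathbb E(f(X_n)-f(X_0))^2\le Cnr^2$.

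The law of $f$ is log-concave with variance $\lambda$, so its density is at most $\lambda^{-1/2}$. Start the chain from $\pi$ conditioned on $f$ being below its median. For any $t>0$, the probability of being above the median at time $n$ is at most
$$2\big(t\lambda^{-1/2}+Cnr^2/t^2\big).$$
With $t=\sqrt\lambda/16$, this is below $1/4$ unless $n\gtrsim\lambda/r^2$. Hence $\tau\gtrsim\lambda/r^2$.

The Kannan–Lovász–Simonovits inequality $C_\pi\lesssim\lambda$, valid for all log-concave $\pi$ (Bizeul, Klartag and Lehec, 2026), completes the proof. It is used only here and to read $C_\pi=O(1)$ for isotropic bodies. ∎

### A.5. Removing strong convexity (Lemma 2.3)

Convolve $\pi$ with a Gaussian of small variance. This changes it by at most $\delta/4$ in total variation and at most doubles $C_\pi$. We may therefore work with $\pi\propto e^{-V}$, where $V$ is smooth and convex with bounded Hessian. Write $\bar c$ for the new Poincaré constant.

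For a smooth compactly supported vector field $u$, put
$$\mathcal E(u)=\pi\big(\|\nabla u\|_F^2+\langle u,\nabla^2Vu\rangle\big),\qquad Du=\langle\nabla V,u\rangle-\operatorname{div}u.$$
Integration by parts gives $\pi((Du)^2)\le\mathcal E(u)$ and $\pi(u)=\mathrm{Cov}_\pi(x,Du)$. Hence $|\pi(u)|^2\le\bar c\,\mathcal E(u)$. Applying the Poincaré inequality to each coordinate gives
$$\pi(|u|^2)\le2\bar c\,\mathcal E(u).\tag{12}$$

Let $X_t^x$ solve $dX=-\nabla V(X)\,dt+\sqrt2\,dB$ from $x$, and let $J_t=\nabla_xX_t^x$. We use the Feynman–Kac representation that underlies the method of Helffer and Sjöstrand (1994). On matrix fields, the semigroup $A\mapsto\mathbb E[J_t^\top A(X_t^x)J_t]$ has generator
$$\mathcal LA-(\nabla^2V)A-A\,\nabla^2V,$$
where $\mathcal L$ is the Langevin generator. This is a bounded symmetric perturbation of $\mathcal L$, so it is self-adjoint in $L^2(\pi)$.

Apply (12) to the columns of $A$, and note that $\operatorname{tr}(A^\top A\nabla^2V)\ge0$. The generator is therefore at most $-1/(2\bar c)$. Taking $A=I$,
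$$\int\mathbb E\|J_t\|_F^2\,d\pi\le d\,e^{-t/(2\bar c)}.$$
For fixed noise, apply the Poincaré inequality to $x\mapsto X_t^x$. This gives
$$\iint\mathbb E|X_t^x-X_t^y|^2\,\pi(dx)\pi(dy)\le2\bar c\,d\,e^{-t/(2\bar c)}.$$

For convex $V$, the laws of $X_s^x$ and $X_s^y$ have Kullback–Leibler divergence at most $|x-y|^2/(4s)$ (Bobkov, Gentil and Ledoux, 2001). Take $s=\bar c$ and $t=4\bar c\log(d/\delta)$. By joint convexity and Pinsker's inequality, there is an $x$ for which the law of $X_{t+s}^x$ is within $\delta/2$ of $\pi$.

By Girsanov's theorem, a sufficiently fine Euler scheme from $x$ is within a further $\delta/4$ (Dalalyan, 2017). Its gradient steps are 1-Lipschitz. By Cauchy–Schwarz, its output is a $\sqrt{2(t+s)}$-Lipschitz function of its standard Gaussian inputs. Finally, $2(t+s)\le24C_\pi\log(d/\delta)$. ∎

### A.6. Coupling of the particle system (Proposition 2.1)

The generations form a Markov chain. It suffices to sum over $t$ the expected distance between its transition and $\pi_{t-1}^{\otimes M}$, when the previous generation is independent with law $\pi_{t-2}$.

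The normalised weights $G_{t-1}/\pi_{t-2}(G_{t-1})$ are non-negative, with mean 1 and second moment at most 2. Their average is therefore below $1/2$ with probability at most $e^{-M/16}$.

Otherwise, each resampling probability is at most $2/M$ times the normalised weight. By convexity, the expected distance for one new particle is at most $2\xi$. Summing over particles and generations proves the first claim.

For independent particles, $\widehat Z_T/Z_T$ has mean 1 and variance at most $(1+1/M)^{T+1}-1\le2(T+1)/M$. Chebyshev's inequality proves the second claim. ∎
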